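\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Mc}{\mathcal M}
\newcommand{\ep}{\varepsilon}
\allowdisplaybreaks

\title{Exact recovery of spatiotemporal changes in Poisson regression models is governed by the size of the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatial clusters and temporal change points are to be recovered together from a Poisson regression with covariates. The existing guarantee is that a doubly penalized likelihood has a correct local minimizer when the numbers of locations and change points are fixed. Here a polynomial-time estimator is constructed for which the number of locations and the unknown numbers of clusters and change points may all diverge. Under separation conditions, its expected number of errors is at most $\sum_v e^{-(1-o(1))I_v}+o(1)$. The quantity $I_v$ is a Chernoff information, and the sum runs only over locations and dates on a boundary. A local minimax lower bound has the same exponent. The information needed per location for exact recovery is thus the logarithm of the boundary size, which can be exponentially smaller than the logarithm of the number of locations. Above this threshold the estimator equals the oracle estimator with probability tending to one.
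\end{abstract}

\section{Introduction}

Disease registries report counts for $N$ areas over $T$ periods. After adjustment for covariates, the underlying rates are often described by a few contiguous regions and a few abrupt changes in time. For a rare disease, each area carries little information. It is then important to know how much information is needed to draw the regions and date the changes without error, and how much contiguity helps.

In space, fusion penalties on spanning trees were used by \citet{LiSang} and \citet{ZLZ}. A common route to exact recovery is to cluster unit-wise estimates that are all accurate at once; see \citet{ZJH} for a recent example. Classifying $N$ units one at a time requires a Chernoff information $I$ of about $\log N$ per unit, which is also the threshold in block models \citep{AS}. For sub-Gaussian signals on a general graph with two pieces, \citet{YPR} built on \citet{FG} to bound the number of misplaced vertices by a multiple of $|\partial|\log N/I$, where $|\partial|$ is a weighted size of the boundary. Their result covers weak signals that we do not treat, but it gives no error-free recovery when $I\ll\log N$.

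In time, \citet{Bai} showed that a common break in a wide panel can be dated exactly, and \citet{RPR} found sharp error exponents for one sparse Gaussian break. \citet{VFLR} obtained optimal localization rates for many change points. The result closest to ours is that of \citet{KN}. For a Gaussian hidden Markov chain, they proved that the exact recovery threshold depends on the logarithm of the expected number of transitions rather than of the sample size. These results concern data ordered along a line.

The joint problem with covariates was posed by \citet{ZWZZ}, who combined a fused penalty in time with a fusion penalty on an adaptive minimum spanning tree (MST). Their main result, Theorem 2, keeps $N$ and the number $J$ of change points fixed and lets $T\to\infty$. It yields a local minimizer with the correct structure and error $O_P(\sqrt{s/(NT)})$, where $s$ is the number of free parameters. We improve this theorem in three ways.
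\begin{enumerate}[label=(\roman*)]
\item The correct structure is found by an explicit polynomial-time algorithm. The numbers of locations, clusters and change points may diverge, and the expected counts may tend to zero.
\item The error bound is nonasymptotic, and its leading term involves only the boundary. Exact recovery holds once $I$ exceeds $(1+\kappa)\log|\partial|$ in space and in time, for any fixed $\kappa>0$, under side conditions stated in Corollary~\ref{cor}.
\item The constant $1$ cannot be lowered. The lower bound also shows that exact dating is impossible for every estimator when $N$ is fixed and the means are bounded.
\end{enumerate}
The price is a stronger eigenvalue condition on the design. To our knowledge, the boundary threshold has not previously been obtained beyond the line for an unknown number of clusters.

Section~\ref{sec:method} gives the model and the estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:disc} concludes. All proofs are in the Appendix.

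\section{Methodology}\label{sec:method}

\subsection{Statistical model}

Let $N,T\ge2$ and $N_0=NT$. The counts $y_{it}$ are independent Poisson variables with means $m^0_{it}=m_{it}(\theta^0)$, where
\[
m_{it}(\theta)=n_{it}e^{u_{it}(\theta)},\qquad u_{it}(\theta)=z_{it}^\top\alpha+x_{it}^\top\beta_i+\eta_t,\qquad \theta=(\alpha,\beta,\eta).
\]
The exposures $n_{it}>0$ and covariates $z_{it}\in\mathbb R^q$, $x_{it}\in\mathbb R^p$ are known, and $\nu=\min n_{it}$. The first coordinate of $x_{it}$ is $1$, so a constant can be shifted between the intercepts $\beta_{i1}$ and the time effects. We put $\bar\beta(\theta)=N^{-1}\sum_i\beta_{i1}$ and require $\bar\beta(\theta^0)=0$. The alternative normalization $\eta_1=0$ gives the same clusters and change points.

The locations form a connected graph $\Gc$ of maximum degree $D$, and the dates form a path. We call an edge of either graph \emph{cut} if the true values at its two ends differ:
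\[
\Sc_N=\{(i,i')\text{ an edge of }\Gc:\beta^0_i\ne\beta^0_{i'}\},\qquad \Sc_T=\{(t-1,t):\eta^0_{t-1}\ne\eta^0_t\}.
\]
Deleting the cut edges leaves $K$ connected clusters $\Cc_1,\dots,\Cc_K$ and $J+1$ time segments. The \emph{boundaries} $\partial_N$ and $\partial_T$ are the sets of endpoints of cut edges. In particular $J\le|\partial_T|\le2J$.

Let $l_0(\theta)=\sum_{i,t}\{m_{it}(\theta)-y_{it}u_{it}(\theta)\}$. Let $\Mc$ be the space of parameters that are constant on the true clusters and segments. The oracle estimator $\hat\theta^{or}$ minimizes $l_0$ over $\Mc$ subject to $\bar\beta(\theta)=0$. For a spanning tree $\Tc$ of $\Gc$, put
\[
Q_{\Tc}(\theta)=\frac{l_0(\theta)}{\nu N_0}+\sum_{t=2}^T\mathcal P(|\eta_t-\eta_{t-1}|,\lambda_1)+\sum_{(i,i')\in\Tc}\mathcal P(\|\beta_i-\beta_{i'}\|,\lambda_2).
\]
Here $\mathcal P(x,\lambda)=\int_0^x(\lambda-a/\gamma)_+\,da$ is the minimax concave penalty \citep{MCP}, with $\gamma$ fixed. For $\nu=1$ this is the objective of \citet{ZWZZ}.

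\subsection{Computation algorithm}

The tuning parameters are a bound $R$, a large constant $A$, a fraction $\ep\in(0,1/10]$ and two levels $\zeta_N,\zeta_T$. Let $\Theta=\{\theta:\|\theta\|_\infty\le R\}$. Draw $y'_{it}\sim\mathrm{Binomial}(y_{it},\ep)$ independently and put $y''=y-y'$. Then $y'$ and $y''$ are independent Poisson arrays with means $\ep m^0$ and $(1-\ep)m^0$. For $\pi\in\{\ep,1\}$, with $y^{\ep}=y'$ and $y^1=y$, define
\[
f_\pi(\theta)=\sum_{i,t}\{\pi m_{it}(\theta)-y^\pi_{it}u_{it}(\theta)\}+\tfrac12\pi\nu N_0\,\bar\beta(\theta)^2 .
\]

One rule is used in both directions, with the following notation.
\begin{center}
\begin{tabular}{l|ccccccc}
 & graph & vertex $v$ & true value $b^0_v$ & $\mathbb B$ & $n$ & $V$ & $\zeta$\\ \hline
space & $\Gc$ & $i$ & $\beta_i^0$ & $[-R,R]^p$ & $N$ & $\nu T$ & $\zeta_N$\\
time & path & $t$ & $\eta_t^0$ & $[-R,R]$ & $T$ & $\nu N$ & $\zeta_T$
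\end{tabular}
\end{center}
Suppose a pilot estimate is given. Let $l_v(b)$ be the negative loglikelihood of the counts $y''$ at vertex $v$ under the means $(1-\ep)m_{it}(\theta)$, where $\theta$ is the pilot with its value at $v$ replaced by $b$. Put $w_v(b)=l_v(b)-\min_{\mathbb B}l_v$, and
\begin{equation}\label{eq:tune}
\tau=A^2\ep^{-3}\zeta,\qquad r^2=A^3\ep^{-4}\zeta/V,\qquad \ell=\lceil\zeta^{-1}\log n\rceil .
\end{equation}
A \emph{growth sequence} from $v$ is a list of distinct vertices $v_1=v,v_2,\dots,v_\ell$ all of whose prefixes are connected. Define
\begin{equation}\label{eq:score}
S_v(b)=\min_{(v_1,\dots,v_\ell)}\ \max_{1\le k\le\ell}\ \sum_{j=1}^k\{w_{v_j}(b)-\tau\},
\end{equation}
where the minimum is over growth sequences from $v$. Fix a grid in $\mathbb B$ with covering radius at most $V^{-1/2}$. The \emph{growth rule} takes a minimizer $\hat b_v$ of $S_v$ over the grid and declares the edge $(v,v')$ cut if $\|\hat b_v-\hat b_{v'}\|>2r$.

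A value $b$ scores well only if $v$ can be extended to $\ell$ vertices without the accumulated misfit ever becoming large. A noisy vertex inside a cluster has no such extension for a wrong value. A boundary vertex can be extended to either side, and then its own counts decide.

\begin{alg}\label{alg}\leavevmode
\begin{enumerate}
\item Let $F(\theta)=f_\ep(\theta)+(A\log T)\,\#\{t:\eta_t\ne\eta_{t-1}\}$. Starting from $\eta=0$, minimize $F$ on $\Theta$ alternately in $(\alpha,\beta)$ and in $\eta$. Stop just before the first $\eta$-step that would lower $F$ by less than $1$, and call the result $\tilde\theta$.
\item Apply the growth rule in space with pilot $\tilde\theta$ to get $\hat\Sc_N$. The estimated clusters are the components left after deleting $\hat\Sc_N$. Let $\Tc^*$ be the MST for weight $1$ on $\hat\Sc_N$ and $0$ elsewhere, with ties broken in a fixed order.
\item Minimize $f_\ep$ on $\Theta$ with $\beta$ constant on the estimated clusters. With this pilot, apply the growth rule in time to get $\hat\Sc_T$.
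\item Return the minimizer $\hat\theta$ of $f_1$ on $\Theta$ among parameters that are constant on the estimated clusters and segments.
\end{enumerate}
\end{alg}

\begin{rem}\label{rem:time}
At most $D^{2(k-1)}$ connected sets of size $k$ contain a given vertex, because each is traced by a walk around one of its spanning trees. For a connected set $B\ni v$, let $G(B)$ be the smallest maximal prefix sum over orderings of $B$ that start at $v$ and have connected prefixes. For $|B|\ge2$,
\[
G(B)=\max\Big\{\sum_{i\in B}(w_i(b)-\tau),\ \min_iG(B\setminus i)\Big\},
\]
where the minimum is over $i\ne v$ with $B\setminus i$ connected. So \eqref{eq:score} is computed from at most $\ell n^{2\log D/\zeta}$ sets. This is at most $\ell n^2$ under our conditions, and $n^{o(1)}$ if $\zeta\gg\log D$. The grid has $O(V^{p/2})$ points.

Step 1 has $O(1+\nu N_0+\sum y_{it})$ rounds, since this bounds the range of $f_\ep$ on $\Theta$. Each $\eta$-step is a standard dynamic program. All other minimizations are strongly convex, and we treat them as exact. The running time is therefore polynomial in $N$, $T$, $\nu$ and the total count.
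\end{rem}

\begin{rem}
Several ingredients are borrowed. They are the splitting of counts \citep{NDGW}, a rough fit followed by local likelihood comparisons \citep{AS}, region growing \citep{AB}, running maxima of drifted sums \citep{Page}, and the use of subcritical percolation to separate clusters from noise \citep{ACG}. We have not seen the score \eqref{eq:score} or its analysis in Lemma~\ref{lem:wit} elsewhere.
\end{rem}

\section{Theoretical properties}\label{sec:theory}

We first bound the errors in the estimated structure. We then derive the oracle property, and finally give a lower bound.

Let $L_N$ and $L_T$ be the sizes of the smallest cluster and the shortest segment. Let $d_N,d_T\in(0,1]$ be lower bounds for $\|b^0_v-b^0_{v'}\|$ over $\Sc_N$ and $\Sc_T$, respectively. Put
\[
s=q+Kp+J,\qquad \|\theta\|_*^2=N_0\|\alpha\|^2+T\sum_i\|\beta_i\|^2+N\sum_t\eta_t^2 .
\]
Let $(v,v')$ be a cut edge in either direction. Write $m^0_{vj}$ for the true means of the counts at $v$, and $m'_{vj}$ for the same means with $b_v^0$ replaced by $b^0_{v'}$. The Chernoff information \citep{Chernoff} between these two laws is
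\begin{equation}\label{eq:I}
I(v,v')=\max_{0\le\sigma\le1}\sum_j\big\{\sigma m'_{vj}+(1-\sigma)m^0_{vj}-(m'_{vj})^\sigma(m^0_{vj})^{1-\sigma}\big\}.
\end{equation}
For a boundary vertex $v$, let $I_v$ be the minimum of $I(v,v')$ over the cut edges at $v$. We write $a\gg b$ for $b/a\to0$. The conditions are as follows.

\begin{enumerate}[label=(C\arabic*)]
\item $\|x_{it}\|_\infty\le M$, $\|z_{it}\|_\infty\le M$, $n_{it}\le M\nu$ and $\|\theta^0\|_\infty\le R-1$.
\item $\sum_{i,t}u_{it}(h)^2+N_0\bar\beta(h)^2\ge c_0\|h\|_*^2$ for every $h$, where $c_0>0$.
\item $\zeta_N\ge\max\{\log(eD),\ J\log T/N,\ \log N/L_N\}$ and $\nu Td_N^2\ge A^4\ep^{-6}\zeta_N$.
\item $\zeta_T\ge\max\{2,\ K/T,\ \log T/L_T\}$ and $\nu Nd_T^2\ge A^4\ep^{-6}\zeta_T$.
\end{enumerate}
The quantities $p,q,M,R,c_0$ are fixed, and the positive constants $c,C$ depend only on them.

Condition (C1) leaves the scale $\nu$ free. Condition (C2) says that the model with unrestricted $\beta_i$ and $\eta_t$ is well conditioned. It is stronger than the eigenvalue condition of \citet{ZWZZ}, which concerns only the true submodel. For $x_{it}=1$ and $q=0$, expanding the square shows that it holds with $c_0=1/3$.

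Conditions (C3) and (C4) give a window for each level, and the algorithm needs no other knowledge of $K$, $J$ or the signal. The informations $I_v$ are at least $c\nu Td_N^2$ in space and $c\nu Nd_T^2$ in time. So $\log N$ has to be exceeded only by the information in a whole cluster. No shape is imposed on the clusters, and nonadjacent clusters need not be separated.

\begin{thm}\label{thm:main}
There is $A_0=A_0(p,q,M,R,c_0)$ such that the following holds for all $A\ge A_0$ and $\ep\in(0,1/10]$. Under (C1)--(C3),
\begin{equation}\label{eq:space}
E|\hat\Sc_N\triangle\Sc_N|\le\sum_{v\in\partial_N}e^{-(1-6\ep)I_v}+e^{-A\max(\zeta_N,\log N)}.
\end{equation}
If (C4) also holds, then
\begin{equation}\label{eq:time}
E\big[|\hat\Sc_T\triangle\Sc_T|\,1\{\hat\Sc_N=\Sc_N\}\big]\le\sum_{v\in\partial_T}e^{-(1-6\ep)I_v}+e^{-A\max(\zeta_T,\log T)}.
\end{equation}
\end{thm}

\begin{rem}
The probability of any error in the clusters or change points is at most the sum of the two right sides. Bound \eqref{eq:space} needs no condition on the sizes or spacing of the temporal jumps. It also remains informative when exact recovery is impossible. When $\hat\Sc_N=\Sc_N$, the tree $\Tc^*$ spans every cluster and has exactly $K-1$ cut edges.
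\end{rem}

The remaining limits are taken along any sequence of problems, with $A\ge A_0$ fixed. Put
\[
\delta_N^2=\frac{s}{\nu N_0}+\frac{\log(2K)}{\nu TL_N},\qquad
\delta_T^2=\frac{s}{\nu N_0}+\frac{\log(2J+2)}{\nu NL_T},\qquad
\lambda_0^2=\frac{s+\log N_0}{\nu N_0}.
\]

\begin{thm}\label{thm:oracle}
Assume (C1)--(C3), $\delta_N+\delta_T\to0$, and that the right side of \eqref{eq:space} tends to $0$.
\begin{enumerate}[label=(\alph*)]
\item The oracle estimator exists with probability tending to one. It satisfies
\[
N_0^{-1/2}\|\hat\theta^{or}-\theta^0\|_*=O_P\big(\sqrt{s/(\nu N_0)}\big),
\]
as well as $\max_i\|\hat\beta_i^{or}-\beta^0_i\|=O_P(\delta_N)$ and $\max_t|\hat\eta_t^{or}-\eta^0_t|=O_P(\delta_T)$.
\item Suppose $\delta_N\ll d_N$, $\delta_T\ll d_T$, $\lambda_0\ll\lambda_1\ll d_T$ and $\lambda_0\ll\lambda_2\ll d_N$. With probability tending to one, $\hat\theta^{or}$ is a strict local minimizer of $Q_{\Tc^*}$ on $\{\bar\beta=0\}$ and has exactly the true cut edges.
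\item If (C4) holds and the right side of \eqref{eq:time} tends to $0$, then $P(\hat\theta=\hat\theta^{or})\to1$.
\end{enumerate}
\end{thm}

\begin{rem}
Parts (a) and (b) extend the conclusions of Theorem 2 of \citet{ZWZZ} to diverging $N$, $K$ and $J$, with our tree in place of theirs. Part (c) says that Algorithm~\ref{alg} returns this particular local minimizer.
\end{rem}

For the lower bound, fix a direction, with boundary $\partial$ and with $D=2$ in time. Give each $v\in\partial$ a partner $v'$ across a cut edge with $I(v,v')=I_v$. Call $U\subseteq\partial$ \emph{admissible} if it contains no partner of any of its members. A \emph{perturbation} of $\theta^0$ on $U$ gives each vertex in some subset of $U$ the value of its partner. After recentering, it satisfies (C1) with $2R$ in place of $R$.

\begin{thm}\label{thm:lower}
Assume (C1) and (C2). Let $U$ be admissible and put $\Pi=\frac12\sum_{v\in U}e^{-I_v-C\sqrt{I_v}}$ for a suitable constant $C$. Draw the parameter uniformly from the $2^{|U|}$ perturbations, and let $\Sc$ be its set of cut edges. Every estimator $\hat\Sc$, even one that knows $\theta^0$ and $U$, satisfies
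\[
E|\hat\Sc\triangle\Sc|\ge\Pi,\qquad P(\hat\Sc=\Sc)\le e^{-\Pi}.
\]
For each integer $k\ge1$ there is an admissible $U$ with pairwise distances greater than $k$ and
\begin{equation}\label{eq:Pi}
\Pi\ge\tfrac12(D+1)^{-k}\sum_{v\in\partial}e^{-I_v-C\sqrt{I_v}}.
\end{equation}
\end{thm}

If $\ep\to0$ in (C3) and (C4) and $k$ is fixed, both \eqref{eq:Pi} and the sums in Theorem~\ref{thm:main} have the form $\sum_{v\in\partial}e^{-(1+o(1))I_v}$. This gives the threshold.

\begin{cor}\label{cor}
Fix $\kappa>0$. Assume (C1), (C2) and
\begin{equation}\label{eq:side}
\nu Td_N^2\gg\log(eD)+\frac{J\log T}{N}+\frac{\log N}{L_N},\qquad
\nu Nd_T^2\gg1+\frac KT+\frac{\log T}{L_T}.
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item Suppose that $I_v\ge(1+\kappa)\log|\partial|$ for all $v\in\partial$, in both directions. For suitable tuning, with probability tending to one, Algorithm~\ref{alg} recovers all clusters and change points, including $K$ and $J$, and $\hat\theta=\hat\theta^{or}$.
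\item Suppose that in one direction $\partial\ne\emptyset$ and $I_v\le(1-\kappa)\log|\partial|$ for all $v\in\partial$. For every estimator, the probability of exact recovery tends to zero along some sequence of perturbations of $\theta^0$.
\end{enumerate}
\end{cor}

\begin{rem}
If $L_T\ge3$, a temporal perturbation only moves change points by one step. A spatial perturbation can split a cluster that has a bottleneck, and may then violate (C3). For such shapes we do not claim optimality within the class defined by (C3). In Section~\ref{sec:lattice} all perturbations stay in that class.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{A cluster on a grid lattice}\label{sec:lattice}

Take a $\sqrt N\times\sqrt N$ lattice with $x_{it}=1$, $q=0$, $n_{it}=\nu$ and $J\log T=O(N)$. Let $\beta^0$ have one value on a central $a\times a$ square and another outside it, where $a\le\sqrt N/2$ and $a^2\log a\gg\log N$. All boundary locations have the same information $I$, and $|\partial_N|=8a-4$.

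Apply Theorem~\ref{thm:lower} with $k=4$. The $3\times3$ blocks around the moved locations are disjoint. Within its block, the neighbors that a moved location leaves behind in its old cluster remain connected. So every perturbation has two connected clusters of size at least $(a-2)^2$, a boundary of size $O(a)$, and the same $I$.

By Theorems~\ref{thm:main} and~\ref{thm:lower}, the clusters are recovered uniformly over this family if $I\ge(1+\kappa)\log a$, and no estimator does so if $I\le(1-\kappa)\log a$. The threshold is $\frac12\log N$ for $a\asymp\sqrt N$, and $\log\log N$ for $a\asymp\log N$. Without contiguity, $I\ge(1-o(1))\log N$ is necessary. This follows from Theorem~\ref{thm:lower} on the complete graph, with $U$ omitting one location of each cluster.

\subsection{A fixed number of locations}

Let $N$ and $J\ge1$ be fixed, $\nu=1$, $L_T\asymp T$ and $d_N=d_T\gg\sqrt{\log N_0/N_0}$. This is the regime of \citet{ZWZZ}, whose eigenvalue condition forces $L_T\asymp T$. Condition (C3) holds with $\zeta_N\asymp\log T$, and $\delta_N,\delta_T=O(N_0^{-1/2})$. Hence, under (C1) and (C2), our algorithm recovers the clusters, and Theorem~\ref{thm:oracle}(a,b) gives a correct local minimizer with rate $\sqrt{s/N_0}$.

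However, $I_v\le CN$ for every boundary date. Apply Theorem~\ref{thm:lower} with $|U|=1$. There are two parameters, differing by one step in one change point, such that no estimator has $P(\hat\Sc_T=\Sc_T)\to1$ under both. The temporal part of Theorem 2 of \citet{ZWZZ} must therefore be read as an existence statement: the data cannot single out the correct local minimizer. Exact dating requires the information per date to diverge, as in \eqref{eq:side}.

\section{Conclusion and discussions}\label{sec:disc}

We have shown that clusters and change points in a Poisson regression can be recovered in polynomial time with an error exponent set by their boundaries alone. Unknown covariate effects, unknown levels and unknown $K$ and $J$ do not change the exponent to first order.

Several questions remain. The critical window $I=(1+o(1))\log|\partial|$ is not resolved. The sharp constant requires $\log D=o(I)$, and we do not claim that the terms $J\log T/N$ and $K/T$ in \eqref{eq:side} are necessary. The tuning constants are not optimized, and we have not studied data-driven tuning or numerical performance.

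\appendix
\section*{Appendix}
\section{Lemmas}

Throughout, $A$ is sufficiently large, and $c,C$ do not depend on $A$ or $\ep$. By (C1) and (C2), there are constants $0<c_1\le1\le C_1$ with
\begin{equation}\label{eq:curv}
c_1\pi\nu\|h\|_*^2\le h^\top\nabla^2f_\pi(\theta)h\le C_1\pi\nu\|h\|_*^2\qquad(\theta\in\Theta).
\end{equation}
Put $Z(h)=\sum_{i,t}(y^\pi_{it}-\pi m^0_{it})u_{it}(h)=-\langle\nabla f_\pi(\theta^0),h\rangle$. Then, for $\theta\in\Theta$,
\begin{equation}\label{eq:mono}
\langle\nabla f_\pi(\theta),\theta-\theta^0\rangle\ge c_1\pi\nu\|\theta-\theta^0\|_*^2-Z(\theta-\theta^0).
\end{equation}

\subsection{Lemma 1}

\begin{lem}\label{lem:noise}
(a) Let $B$ be a nonempty set of cells $(i,t)$, let $|g_{it}|\le M$, and put $X=\sum_Bg_{it}(y^\pi_{it}-\pi m^0_{it})$. Then $H=\sup_{|a|\le2R}\{aX-\frac{c_1}4\pi\nu|B|a^2\}$ satisfies $Ee^{cH}\le3$.

(b) Fix partitions of the locations into $K'$ groups and of the dates into $J'$ intervals, and let $\xi>0$. With probability at least $1-Ce^{-\xi}$, every $h$ that is constant on these parts and has $\|h\|_\infty\le2R$ satisfies
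\[
Z(h)\le\tfrac{c_1}4\pi\nu\|h\|_*^2+C(K'+J'+\xi).
\]
\end{lem}

\begin{proof}
(a) Put $\mu=c_1\pi\nu|B|/4$. The Poisson moment generating function gives a constant $C_2\ge1$ with
\begin{equation}\label{eq:mgf}
\log Ee^{aX}\le C_2\mu a^2\qquad(|a|\le2R).
\end{equation}
For $\xi>0$, let $a_0$ minimize $\xi/a+\mu a$ on $(0,2R]$. Then $H>\xi$ exactly when $|X|>\xi/a_0+\mu a_0$. Markov's inequality with $a=\pm a_0/C_2$ bounds the probability of this event by $2e^{-\xi/C_2}$. Integrating gives the claim with $c=1/(2C_2)$.

(b) Both $Z(h)$ and $\|h\|_*^2$ are sums over the free scalar coordinates of $h$. So $Z(h)-\frac{c_1}4\pi\nu\|h\|_*^2$ is at most a sum of variables $H$, one for each coordinate. They fall into $q+p+1$ families: one for each coordinate of $\alpha$, one for each coordinate of $\beta_i$, and one for $\eta$. Members of a family use disjoint cells and are independent. By (a), the sum of a family of size $k$ exceeds $(k\log3+\xi)/c$ with probability at most $e^{-\xi}$.
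\end{proof}

\subsection{Lemma 2}

Part (b) below avoids global minimization, in the spirit of the analysis of hard thresholding by \citet{JTK}.

\begin{lem}\label{lem:pilot}
Each of the following holds with probability at least $1-Ce^{-\xi}$.

(a) Fix partitions as in Lemma~\ref{lem:noise}(b) on which $\theta^0$ is constant. The minimizer $\theta$ of $f_\pi$ on $\Theta$ among parameters constant on these parts satisfies $\pi\nu\|\theta-\theta^0\|_*^2\le C(K'+J'+\xi)$.

(b) $\ep\nu\|\tilde\theta-\theta^0\|_*^2\le C(N+AJ\log T+\xi)$.
\end{lem}

\begin{proof}
(a) At the minimizer, the left side of \eqref{eq:mono} is nonpositive. Apply Lemma~\ref{lem:noise}(b).

(b) Let $\tilde J$ be the number of jumps of $\tilde\eta$. Put
\[
\Lambda=A\log T,\qquad Y=\ep\nu\|\tilde\theta-\theta^0\|_*^2,\qquad G=\langle\nabla f_\ep(\tilde\theta),\tilde\theta-\theta^0\rangle .
\]
Split $\theta^0-\tilde\theta=h_1+h_2$ into its $(\alpha,\beta)$-part and its $\eta$-part. Since $\tilde\theta$ is optimal in $(\alpha,\beta)$, we have $\langle\nabla f_\ep(\tilde\theta),h_1\rangle\ge0$. Hence $G\le-\langle\nabla f_\ep(\tilde\theta),h_2\rangle$.

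The stopping rule gives $F(\tilde\theta+ah_2)\ge F(\tilde\theta)-1$ for $a\in(0,1]$. The point $\tilde\theta+ah_2$ has at most $\tilde J+J$ jumps, and exactly $J$ when $a=1$. The upper bound in \eqref{eq:curv} therefore yields
\[
G\le\frac{\Lambda J+1}{a}+\frac{C_1a}2Y,\qquad G+\Lambda\tilde J\le\Lambda J+1+\frac{C_1}2Y .
\]
Take $a=c_1/(4C_1)$ and average these inequalities with weights $1-a$ and $a$:
\begin{equation}\label{eq:G}
G+a\Lambda\tilde J\le(\Lambda J+1)/a+c_1Y/4 .
\end{equation}

There are at most $T^k$ segmentations with $k$ jumps. Apply Lemma~\ref{lem:noise}(b) to each, with $K'=N$ and with $\xi+2k\log T$ in place of $\xi$. A union bound and \eqref{eq:mono} give, with probability at least $1-Ce^{-\xi}$,
\[
G\ge3c_1Y/4-C\{N+(\tilde J+J)\log T+\xi\}.
\]
Insert this into \eqref{eq:G}. Once $aA\ge C$, the terms in $\tilde J$ can be dropped, and the claim follows.
\end{proof}

\subsection{Lemma 3}

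From now on we fix a direction, assume its condition (C3) or (C4), and write $d$ for $d_N$ or $d_T$. By \eqref{eq:tune},
\begin{equation}\label{eq:rel}
V\ge A^4\ep^{-6}\zeta,\qquad V^{-1/2}\le r\le\ep d/\sqrt A,\qquad \zeta\ell\ge\max(\zeta,\log n),
\end{equation}
and every cluster or segment has at least $\ell$ vertices. Let $b_v$ be a grid point nearest to $b^0_v$, chosen as a function of $b_v^0$.

Index the $V/\nu$ cells at $v$ by $j$, and put $x_{vj}=1$ in time. Up to an additive constant,
\[
l_v(b)=\sum_j\{g_{vj}(b)-y''_{vj}x_{vj}^\top b\},\qquad g_{vj}(b)=(1-\ep)m^0_{vj}\exp\{e_{vj}+x_{vj}^\top(b-b^0_v)\}.
\]
Here $e_{vj}$ is the error of the pilot in the remaining terms of $u_{it}$. If the pilot is $\theta^0+h\in\Theta$, then $|e_{vj}|\le C$ and
\begin{equation}\label{eq:e}
\sum_je_{vj}^2\le C\|h\|_*^2/n .
\end{equation}

\begin{lem}\label{lem:local}
Fix a pilot in $\Theta$ with $\max_v\nu\sum_je_{vj}^2\le\rho$, where $1\le\rho\le CA\zeta/\ep$. Let $b\in\mathbb B$.
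\begin{enumerate}[label=(\alph*)]
\item $E\exp\{(1-\ep)w_v(b_v)\}\le\exp(CA\zeta\ep^{-2})$.
\item If $\|b-b_v\|>r$, then $w_v(b)+\ep w_v(b_v)\ge2\tau$.
\item If $(v,v')$ is cut and $\|b-b_{v'}\|\le r$, then $\max\{w_v(b),w_v(b_v)\}\ge(1-3\ep)I_v$.
\end{enumerate}
Parts (b) and (c) hold for all values of the counts.
\end{lem}

\begin{proof}
We first record the local curvature. Take the parameter with $\beta_i=b$ and all other entries zero, and shift $b_1/N$ from all intercepts to the time effects. Condition (C2) then gives $\sum_t(x_{it}^\top b)^2\ge c_0T\|b\|^2/4$. The temporal analogue is trivial. So the Hessian of $l_v$ has eigenvalues in $[cV,CV]$ on the enlarged cube $\mathbb B^+=\{\|b\|_\infty\le R+1\}$.

For $a,b\in\mathbb B$ and $\sigma\in[0,1]$, put
\[
\Psi_\sigma(a,b)=\sigma l_v(a)+(1-\sigma)l_v(b)-l_v(\sigma a+(1-\sigma)b).
\]
The counts cancel in this expression. It is the Jensen gap that represents Chernoff information in exponential families \citep{Nielsen}. By strong convexity and $w_v\ge0$ on $\mathbb B$,
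\begin{equation}\label{eq:Psi}
\sigma w_v(a)+(1-\sigma)w_v(b)\ge\Psi_\sigma(a,b)\ge c\sigma(1-\sigma)V\|a-b\|^2 .
\end{equation}
The same curvature bound for the true means, with $\sigma=1/2$, gives
\begin{equation}\label{eq:Ilow}
I(v,v')\ge cV\|b_v^0-b^0_{v'}\|^2 .
\end{equation}

(a) Let $\bar b$ minimize $l_v$ on $\mathbb B$, and put $b^*=(1-\ep)\bar b+\ep b_v$. By \eqref{eq:Psi}, there is a constant $c_2>0$ with
\[
(1-\ep)w_v(b_v)=l_v(b_v)-l_v(b^*)-\Psi_{1-\ep}(\bar b,b_v)\le\phi(b^*),
\]
where $\phi(b)=l_v(b_v)-l_v(b)-c_2\ep V\|b-b_v\|^2$. The Hessian of $\phi$ has norm at most $CV$ on $\mathbb B^+$. So the mean of $\phi$ over the ball of radius $V^{-1/2}$ about $b^*$ is at least $\phi(b^*)-C$. With $p'=\dim\mathbb B$, Jensen's inequality gives
\[
e^{(1-\ep)w_v(b_v)}\le CV^{p'/2}\int_{\mathbb B^+}e^{\phi(b)}\,db .
\]
By Cauchy--Schwarz, $\sum_j|Ey''_{vj}-g_{vj}(b_v)|\le C\nu\sum_j(|e_{vj}|+V^{-1/2})\le C\sqrt{V\rho}$. Hence, for $b\in\mathbb B^+$,
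\begin{align*}
\log Ee^{l_v(b_v)-l_v(b)}&=\sum_j\{Ey''_{vj}-g_{vj}(b_v)\}\big(e^{x_{vj}^\top(b-b_v)}-1\big)\\
&\le C\sqrt{V\rho}\,\|b-b_v\|\le\tfrac12c_2\ep V\|b-b_v\|^2+C\rho/\ep .
\end{align*}
The remaining Gaussian integral bounds the expectation by $C\ep^{-p'/2}e^{C\rho/\ep}$, which proves (a).

(b) Use \eqref{eq:Psi} with $\sigma=1/(1+\ep)$. The left side of (b) is at least $c\ep Vr^2=cA\tau\ge2\tau$.

(c) Put $I=I(v,v')$ and $d'=\|b^0_v-b^0_{v'}\|\ge d$, and let $\sigma$ attain \eqref{eq:I}. The summands $\iota_j$ in \eqref{eq:I} lie in $[0,C\nu d'^2]$. Using $e^x\ge1-|x|$, then \eqref{eq:Ilow} and \eqref{eq:rel},
\[
\Psi_\sigma(b^0_{v'},b^0_v)=(1-\ep)\sum_j\exp(e_{vj})\iota_j\ge(1-\ep)I-Cd'^2\sqrt{V\rho}\ge(1-2\ep)I .
\]
The gradient of $\Psi_\sigma$ at a pair $(a,a')$ has norm at most $CV\|a-a'\|$. The points $b$ and $b_v$ are within $2r$ of $b^0_{v'}$ and $b^0_v$, respectively. Thus
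\[
|\Psi_\sigma(b,b_v)-\Psi_\sigma(b^0_{v'},b^0_v)|\le CV(d'+4r)r\le C(r/d')I\le\ep I .
\]
The first inequality in \eqref{eq:Psi} now gives (c).
\end{proof}

\subsection{Lemma 4}

Call $v$ \emph{wrong} if $\|\hat b_v-b_v\|>r$, and put $W(B)=\sum_{i\in B}w_i(b_i)$. The next lemma is deterministic. It shows that every wrong vertex lies in a noisy connected set that is either large or touches the boundary.

\begin{lem}\label{lem:wit}
In the setting of Lemma~\ref{lem:local}, every wrong vertex lies in a connected set $B$ with $(1+\ep)W(B)\ge\tau|B|$ and at least one of the following properties:
\begin{enumerate}[label=(\roman*)]
\item $|B|\ge\ell$;
\item $(1+\ep)W(B)\ge(1-3\ep)I_i$ for some boundary vertex $i\in B$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $v$ be wrong and $b=\hat b_v$. Choose a growth sequence from $v$ inside its own cluster or segment. Let $B_0$ be the prefix with the largest sum at the value $b_v$. Then $S_v(b_v)\le W(B_0)-\tau|B_0|$.

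Next take a growth sequence attaining $S_v(b)$. Let $B_1$ be its longest prefix on which $\|b-b_i\|>r$ for every vertex $i$. Both $B_0$ and $B_1$ contain $v$, so $B=B_0\cup B_1$ is connected. Since $S_v(b)\le S_v(b_v)$,
\[
\sum_{i\in B_1}w_i(b)-\tau|B_1|\le W(B_0)-\tau|B_0| .
\]
Adding $\ep W(B_1)$ and using $w_i\ge0$, we obtain
\begin{equation}\label{eq:key}
(1+\ep)W(B)\ge\sum_{i\in B_1}\{w_i(b)+\ep w_i(b_i)\}-\tau|B_1|+\tau|B_0| .
\end{equation}
Each summand is at least $2\tau$ by Lemma~\ref{lem:local}(b). So the right side is at least $\tau(|B_0|+|B_1|)\ge\tau|B|$. If $|B_1|=\ell$, then (i) holds.

Otherwise the next vertex $i'$ of the sequence has $\|b-b_{i'}\|\le r$, and it is adjacent to some $i\in B_1$. Then $b_i\ne b_{i'}$, so $(i,i')$ is cut and Lemma~\ref{lem:local}(c) applies. If $w_i(b_i)\ge(1-3\ep)I_i$, then (ii) is immediate. If not, then $w_i(b)\ge(1-3\ep)I_i$. Use this for the summand $i$ in \eqref{eq:key}, and $2\tau$ for the others:
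\[
(1+\ep)W(B)\ge(1-3\ep)I_i+\tau(|B_0|+|B_1|-2)\ge(1-3\ep)I_i. \qedhere
\]
\end{proof}

\section{Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: The pilots.}
In space the pilot is $\tilde\theta$. In time we analyze the rule whose pilot is computed from the true clusters. It agrees with Step 3 of Algorithm~\ref{alg} on $\{\hat\Sc_N=\Sc_N\}$, which suffices for \eqref{eq:time}. Both pilots depend only on $y'$.

Put $\xi=3A\zeta n$. Apply Lemma~\ref{lem:pilot}(b) in space, and Lemma~\ref{lem:pilot}(a) with $K'=K$ and $J'=T$ in time. By (C3) or (C4), the pilot error $h$ satisfies $\ep\nu\|h\|_*^2\le CA\zeta n$ outside an event of probability $Ce^{-\xi}$. By \eqref{eq:e}, the hypothesis of Lemma~\ref{lem:local} then holds. Since $\ell\le n$, the exceptional event contributes at most $Cn^2e^{-3A\zeta n}\le\frac12e^{-A\zeta\ell}$ to the expected error.

Condition on a value of $y'$ outside this event. The variables $w_v(b_v)$ use disjoint entries of $y''$, so they are independent.

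\paragraph{Step 2: From edges to vertices.}
Suppose neither end of an edge is wrong. If the edge is not cut, the two estimates differ by at most $2r$. If it is cut, they differ by at least $d-4r>2r$, by \eqref{eq:rel}. So every misclassified edge has a wrong end. The number of such edges is at most $\sum_BD|B|$, where the sum is over the sets described in Lemma~\ref{lem:wit} and $D=2$ in time.

\paragraph{Step 3: Counting.}
For a fixed set $B$ of size $k$ and $x\ge0$, Lemma~\ref{lem:local}(a) and Markov's inequality give
\[
P\{(1+\ep)W(B)\ge x\}\le\exp\{CA\zeta\ep^{-2}k-(1-2\ep)x\}.
\]
Recall that $\ep\tau=A^2\zeta\ep^{-2}$. In case (i) take $x=\tau k$, which gives probability at most $e^{-4A\zeta k}$. In case (ii) both lower bounds on $(1+\ep)W(B)$ hold. We may therefore take $x=\ep\tau k+(1-\ep)(1-3\ep)I_i$, which gives probability at most $e^{-4A\zeta k-(1-6\ep)I_i}$.

By Remark~\ref{rem:time}, the connected sets of size $k$ through a given vertex have total weight $\sum D|B|\le kD^{2k-1}\le e^{2\zeta k}$. The conditional expected error is thus at most
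\[
\sum_{i\in\partial}e^{-(1-6\ep)I_i}\sum_{k\ge1}e^{-(4A-2)\zeta k}+n\sum_{k\ge\ell}e^{-(4A-2)\zeta k}
\le\sum_{i\in\partial}e^{-(1-6\ep)I_i}+\tfrac12e^{-A\zeta\ell},
\]
where we used $n\le e^{\zeta\ell}$. Add the contribution from Step 1 and apply \eqref{eq:rel}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We follow the two-step scheme of \citet{FL}, which \citet{ZWZZ} also used.

\paragraph{Step 1: The oracle estimator.}
Let $\theta^\circ$ minimize $f_1$ on $\Theta\cap\Mc$, and put $h=\theta^\circ-\theta^0$. Lemma~\ref{lem:pilot}(a) gives $\nu\|h\|_*^2=O_P(s)$.

Let $h_k\in\mathbb R^p$ be the value of $h$ on $\Cc_k$. Let $h^{(k)}$ agree with $h$ in the coordinates $\beta_i$, $i\in\Cc_k$, and vanish elsewhere. The point $\theta^\circ-h^{(k)}$ is feasible, so $\langle\nabla f_1(\theta^\circ),h^{(k)}\rangle\le0$. Equivalently, $h^\top\bar Hh^{(k)}\le Z(h^{(k)})$, where $\bar H$ is the average Hessian between $\theta^0$ and $\theta^\circ$.

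Put $V_k=\nu T|\Cc_k|$. For $i\in\Cc_k$, the term $u_{it}(h-h^{(k)})$ involves only $\alpha$ and $\eta$, so
\[
\sum_t|u_{it}(h-h^{(k)})|\le CT\|h\|_*/\sqrt{N_0}.
\]
Also $|\bar\beta(h-h^{(k)})|\le\|h\|_*/\sqrt{N_0}$ and $|\bar\beta(h^{(k)})|\le|\Cc_k|\|h_k\|/N$. These bounds control $(h-h^{(k)})^\top\bar Hh^{(k)}$. Together with \eqref{eq:curv}, they give
\[
c_1V_k\|h_k\|^2\le CV_k\|h_k\|\,\|h\|_*/\sqrt{N_0}+\tfrac{c_1}4V_k\|h_k\|^2+H_k,
\]
where $H_k$ is a sum of $p$ variables as in Lemma~\ref{lem:noise}(a). That lemma gives $\max_kH_k=O_P(\log(2K))$, and so $\max_k\|h_k\|=O_P(\delta_N)$. Exchanging locations and dates gives $O_P(\delta_T)$ for the segments; there the term in $\bar\beta$ is absent.

With probability tending to one, $\theta^\circ$ is therefore interior to $\Theta$. It is then the unique minimizer of the strictly convex function $f_1$ on $\Mc$. Since $l_0$ is invariant under the shift of intercepts, $\bar\beta(\theta^\circ)=0$ and $\theta^\circ=\hat\theta^{or}$. This proves (a). When both structures are recovered, $\hat\theta=\theta^\circ$, so (c) follows from Theorem~\ref{thm:main}.

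\paragraph{Step 2: Local minimality.}
On $\{\hat\Sc_N=\Sc_N\}$, the tree $\Tc^*$ equals a nonrandom tree that spans each cluster. Choose a root in each cluster and each segment. For an uncut edge $e$ of this tree or of the path, let $B_e$ be the part of its cluster or segment that $e$ separates from the root.

Any direction $g$ is an element of $\Mc$ plus, for each uncut edge $e$, the increment $\Delta_eg$ across $e$ placed on all of $B_e$. The gradient $\nabla l_0(\hat\theta^{or})$ is orthogonal to $\Mc$. Hence
\[
\frac{\langle\nabla l_0(\hat\theta^{or}),g\rangle}{\nu N_0}=\sum_e\langle\Gamma_e,\Delta_eg\rangle,\qquad
\Gamma_e=\frac1{\nu N_0}\sum_{v\in B_e}\sum_jx_{vj}\{m_{vj}(\hat\theta^{or})-y_{vj}\}.
\]

There are fewer than $N+T$ sets $B_e$, and they are nonrandom. Apply \eqref{eq:mgf} with $|a|=\sqrt{\log N_0/(\nu N_0)}\le\lambda_0\to0$, and take a union bound. This shows that the part of $\Gamma_e$ involving $m^0-y$ is $O_P(\lambda_0)$, uniformly in $e$. The part involving $m(\hat\theta^{or})-m^0$ is at most $C\|h\|_*/\sqrt{N_0}=O_P(\lambda_0)$. With probability tending to one, $\|\Gamma_e\|\le\lambda_e/2$ for all $e$, where $\lambda_e\in\{\lambda_1,\lambda_2\}$ is the parameter attached to $e$.

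By (a), with probability tending to one, the differences of $\hat\theta^{or}$ across all cut edges exceed $d/2>\gamma\lambda_e$. Their penalties are then locally constant. On uncut edges the penalty is at least $\lambda_e\|\Delta_eg\|/2$ for small $g$. So for small $g\ne0$ with $\bar\beta(g)=0$,
\[
Q_{\Tc^*}(\hat\theta^{or}+g)-Q_{\Tc^*}(\hat\theta^{or})\ge\frac{l_0(\hat\theta^{or}+g)-l_0(\hat\theta^{or})-\langle\nabla l_0(\hat\theta^{or}),g\rangle}{\nu N_0}>0,
\]
where strict positivity follows from (C2). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's hypercube argument \citep[see][]{Tsybakov} and exponential tilting. For $v\in U$, the edge to its partner is cut exactly when $v$ is not moved. These edges are distinct. The moves are independent, and each affects only the counts at its own vertex. So the posterior is a product over $U$. If $\omega_v$ is the Bayes error for the move at $v$, then
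\[
E|\hat\Sc\triangle\Sc|\ge\sum_{v\in U}\omega_v,\qquad P(\hat\Sc=\Sc)\le\prod_{v\in U}(1-\omega_v).
\]

Let $P_0$ and $P_1$ be the laws of the counts at $v$ before and after the move, and put $X=\log(P_1/P_0)$. Let $\sigma\in(0,1)$ attain \eqref{eq:I}. Then $\tilde P=e^{I_v}P_1^\sigma P_0^{1-\sigma}$ is the product Poisson law with means $(m'_{vj})^\sigma(m^0_{vj})^{1-\sigma}$. Optimality of $\sigma$ gives $\tilde EX=0$. By \eqref{eq:Ilow}, the variance of $X$ under $\tilde P$ is at most $CV\|b^0_v-b^0_{v'}\|^2\le CI_v$. Jensen's inequality yields
\[
2\omega_v=\sum\min(P_0,P_1)=e^{-I_v}\tilde E\min\big(e^{-\sigma X},e^{(1-\sigma)X}\big)\ge e^{-I_v-\tilde E|X|}\ge e^{-I_v-C\sqrt{I_v}}.
\]
This proves the two bounds.

For \eqref{eq:Pi}, scan $\partial$ in increasing order of $I_v$. Keep a vertex if its distance from all kept vertices exceeds $k$. The kept set contains no two neighbors, so it is admissible. Every boundary vertex is within distance $k$ of a kept vertex whose information is no larger. A ball of radius $k$ has at most $(D+1)^k$ vertices, and \eqref{eq:Pi} follows. \qed

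\subsection{Proof of Corollary~\ref{cor}}

By \eqref{eq:Ilow} and \eqref{eq:side}, $\min_vI_v\gg\log(eD)$ in each direction with a nonempty boundary.

(a) In each direction, take $\zeta$ to be the geometric mean of the two sides of \eqref{eq:side}. Let $\ep\to0$ so slowly that (C3) and (C4) hold. Then $\zeta\to\infty$. With $I=\min_vI_v$, each sum in Theorem~\ref{thm:main} is at most
\[
\exp\big[-\{1-6\ep-(1+\kappa)^{-1}\}I\big]\to0 .
\]
Since $K\le N$ and $J<T$, conditions (C3) and (C4) give $\delta_N^2\le C\zeta_N/(\nu T)\to0$ and $\delta_T^2\le C\zeta_T/(\nu N)\to0$. So Theorem~\ref{thm:oracle}(c) applies.

(b) Here $|\partial|\to\infty$, and \eqref{eq:Pi} with $k=1$ gives $\Pi\ge|\partial|^{\kappa-o(1)}\to\infty$. The success probability averaged over the perturbations therefore tends to zero, and so does its minimum. \qed

\end{document}
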